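\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Communication Complexity of Finding Critical Points in\\
Decentralized Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

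\begin{document}
\maketitle

\begin{abstract}
Decentralized subgradient-based methods converge asymptotically on nonsmooth
nonconvex problems without Clarke regularity, but that theory does not say how
much the agents have to communicate. We study this question for arbitrary
randomized protocols with unlimited local computation. Each agent holds a
$1$-Lipschitz function on $\R^n$, $n\ge3$, and the average is nowhere smaller
outside the unit ball than at the origin. The goal is to come within distance
$\delta\le1/5$ of a point where the average has a Clarke subgradient of norm at
most $\eps$. For fixed $n$, $\delta$ and network, we prove that
$\Theta(\eps^{-(n-1)})$ bits are necessary and sufficient as $\eps\to0$. We also
classify the problems in which each agent is known to be smooth, weakly convex,
weakly concave (with modulus one) or only Lipschitz. At a fixed small accuracy,
the cost is polynomial in $n$ exactly when all agents are weakly convex, all are
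weakly concave, or at most one is nonsmooth. One convex and one concave agent
already need $\Omega(\eps^{-(n-2)/2})$ bits, which is optimal within a factor
$O(\eps^{-1/2})$ in fixed dimension. In contrast, polynomial communication always
suffices if the local subgradients may be taken at slightly different points.
Finally, up to a logarithm, the bound $\eps^{-(n-1)}$ also holds for the number of
exact gradient and proximal evaluations of Lipschitz local functions.
\end{abstract}

\section{Introduction}

We study $d\ge2$ agents, placed at the nodes of a connected graph
$\mathtt G=([d],\mathtt E)$, who wish to solve
\begin{equation}\tag{DOP}\label{DOP}
\min_{x_1,\dots,x_d\in\R^n}\ \sum_{i=1}^d f_i(x_i)
\qquad\text{s.t.}\quad x_i=x_j\quad\forall (i,j)\in\mathtt E .
\end{equation}
Only agent $i$ knows the Lipschitz function $f_i$, which need not be smooth or
convex. We write $f:=\frac1d\sum_i f_i$. The motivating example is the training of
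a ReLU network on distributed data.

Zhang, Xiao and Liu \cite{ZXL} proved that decentralized stochastic subgradient
descent (DSGD), and its variants with momentum and gradient tracking, approach the
critical set of \eqref{DOP} when the local functions are definable and $f$ is
coercive. No Clarke regularity is needed. Their result is asymptotic, and they
name explicit rates as a main open direction. Behind it lies a question that does
not depend on the method: \emph{how much must the agents communicate to get close
to an approximately critical point, and which assumptions on the local functions
make that amount moderate?} This paper answers the question in the worst case.

\subsection{Existing works on decentralized nonsmooth optimization}

Asymptotic guarantees for nonsmooth nonconvex local functions are given in
\cite{Kun,SMPK,ZXL}, and with compressed communication in \cite{ZXL2}. The last
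two papers express criticality through conservative fields \cite{BP}.

Finite-time guarantees are of two kinds. The first keeps the usual notion of a
critical point and restricts the functions, typically to weakly convex ones
\cite{DD,CGS} or to smooth ones with a convex regularizer \cite{XDKK}. The second
allows all Lipschitz functions and relaxes the target to Goldstein stationarity,
in which subgradients from a whole ball are averaged \cite{ZLJSJ,CMO}.
Decentralized methods for that target appear in \cite{SS,CGL,WXB}. A Goldstein
stationary point can be far from every point with a small subgradient \cite{KS},
so these rates do not quantify the convergence proved in \cite{ZXL}.

\subsection{Existing works on lower bounds}

The closest result is due to Kornowski and Shamir \cite{KS}. At small constant
accuracy, an algorithm that sees $f$ through a \emph{local} oracle needs
$\exp(\Omega(n))$ queries to get near an approximately stationary point. Their
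function is a cone with a narrow descending channel, whose entrance is hidden by
an extra coordinate. We borrow this geometry. Their theorem does not apply to
agents who know their own functions globally and can, for instance, minimize them
exactly. The recent exponential bounds for deterministic Goldstein stationarity
\cite{Kor,DY} are likewise query bounds.

The study of bit complexity in distributed optimization goes back to Tsitsiklis
and Luo \cite{TL}. Alistarh and Korhonen \cite[Appendix A]{AK} reduce set
disjointness to the \emph{global} minimization of a nonconvex sum, by placing a
well at each element of each agent's set. That reduction says nothing about
critical points, since any well contains one. Exponential communication bounds
are known for discrete local search \cite{BDN} and for equilibria of potential
games \cite{BR}. To our knowledge, no exponential communication bound was known
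for the problem studied here. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
Work & Target & Methods & Result\\ \hline
\cite{ZXL} & critical set & subgradient-based & asymptotic convergence\\
\cite{SS,CGL,WXB} & Goldstein point & gradient-based & polynomial upper bounds\\
\cite{KS} & near-critical point & local oracle & $\exp(\Omega(n))$ queries\\
\cite{AK} & global minimum & all protocols & exponentially many bits\\ \hline
Theorem~\ref{thm:main} & near-critical point & all protocols
 & $\Theta(\eps^{-(n-1)})$ bits\\
Theorem~\ref{thm:oracle} & near-critical point & gradient and proximal oracles
 & $\Omega(\eps^{-(n-1)}/\log\frac1\eps)$ queries\\ \hline
\end{tabular}
\caption{Results for nonsmooth nonconvex functions without weak convexity. In the
last two rows, $n\ge3$, $d$ and $\delta\le1/5$ are fixed.}
\label{tab}
\end{table}

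\subsection{A communication model for decentralized methods}\label{sec:model}

In a \emph{protocol}, the agents share a random string and send bits along the
edges of $\mathtt G$. Each bit is an arbitrary function of the sender's local
function, the bits it has received and the random string. The earlier bits and the
random string determine which link is used next and when the protocol stops. A
designated agent then outputs a point of $\R^n$. The \emph{cost} is the largest
total number of bits sent on any input. Local computation is free, so the model
contains every decentralized method whose messages have finite precision.

\subsection{Contributions}

The results below hold for $n\ge3$, $\delta\le1/5$ and small $\eps$, under the
normalization in Assumption~\ref{asp}.

We determine the communication complexity for Lipschitz local functions. For fixed
$n$, $d$ and $\delta$, it is $\Theta(\eps^{-(n-1)})$. This is the number of bits
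needed to describe a Lipschitz function to accuracy $\eps$ on a hyperplane section
of the unit ball. The main difficulty is to remove a critical point of a sum when
neither agent knows whether it can be removed, or in which direction. We do so by
encoding the input of one agent as a length scale, at which the function of the
other agent holds a prepared response.

We identify the standard assumptions that make the problem tractable. Among all
assignments of the types smooth, weakly convex, weakly concave and Lipschitz, the
cost is polynomial in $n$ exactly when all agents are weakly convex, all are
weakly concave, or at most one is nonsmooth. Every other assignment allows one
convex and one concave agent, and this pair already needs
$\Omega(\eps^{-(n-2)/2})$ bits.

We show that the expensive requirement is exact consensus. If the agents may take
their subgradients at different points within distance $\delta$ of each other,
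then $O(d^2n\delta^{-1}\eps^{-2}\log(2/\eps))$ bits suffice for all Lipschitz
functions.

We extend the Lipschitz lower bound, up to a logarithm, to exact arithmetic with
gradient and global proximal oracles. Thus the methods of \cite{ZXL} have no
worst-case rate that is polynomial in the dimension, and neither do splitting
methods that solve their local proximal subproblems exactly.

The new part of the work is the lower bounds. The upper bounds adapt known
methods, which are credited in Section~\ref{sec:upper}.

\subsection{Organization}

Section~\ref{sec:prelim} collects definitions and standard tools.
Section~\ref{sec:main} states the main theorem and proves its lower bounds.
Section~\ref{sec:upper} gives the protocols. Section~\ref{sec:oracle} treats exact
arithmetic, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

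We write $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard
basis, $\Sp$ for the unit sphere of $\R^n$, and $\bd K$ for the boundary of $K$.
We set $[N]:=\{1,\dots,N\}$ and $t_+:=\max\{t,0\}$. For $p\in\Sp$, the cap
$\{\theta\in\Sp:\norm{\theta-p}\le r\}$ is denoted by $C(p,r)$. \emph{Definable}
refers to the o-minimal structure of the real exponential field \cite{Wil}. It
contains all functions built from finitely many semialgebraic functions and
logarithms.

\subsection{Nonsmooth analysis and critical points}

Let $\partial$ denote the Clarke subdifferential \cite{Cla}. We use the following
facts. A local minimizer $y$ of $\psi$ satisfies $0\in\partial\psi(y)$. One has
$\partial(-\psi)=-\partial\psi$ and
$\partial(\psi_1+\psi_2)\subseteq\partial\psi_1+\partial\psi_2$, with equality if
one summand is $C^1$. For convex functions, $\partial$ is the convex
subdifferential. Put
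\[
D_f:=\frac1d\sum_{i=1}^d\partial f_i\ \supseteq\ \partial f .
\]
For definable $f_i$, this is the conservative field used in \cite{ZXL} when each
agent works with its Clarke subdifferential.

\begin{defin}\label{def:crit}
A point $x$ is \emph{$(\delta,\eps)$-critical} if some $y$ satisfies
$\norm{y-x}\le\delta$ and $\dist(0,\partial f(y))\le\eps$. A tuple
$(y_1,\dots,y_d)$ is \emph{$(\delta,\eps)$-split critical} if
\[
\max_{i,j}\norm{y_i-y_j}\le\delta
\quad\text{and}\quad
\dist\Big(0,\frac1d\sum_{i=1}^d\partial f_i(y_i)\Big)\le\eps .
\]
\end{defin}

The next lemma is a compact form of Ekeland's variational principle.

\begin{lem}\label{lem:trap}
Let $\psi$ be Lipschitz, $K$ compact and $x\in K$. If
$\psi(y)>\psi(x)-\eps\norm{y-x}$ for all $y\in\bd K$, then some $y\in K$ satisfies
$\dist(0,\partial\psi(y))\le\eps$.
\end{lem}

\begin{proof}
A minimizer of $\psi+\eps\norm{\cdot-x}$ over $K$ has value at most $\psi(x)$, so
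it is interior. Apply the optimality condition and the sum rule.
\end{proof}

\subsection{Set disjointness, packing and metric entropy}

\begin{prop}[\cite{KaS,Raz}]\label{prop:disj}
Two players hold sets $a,b\subseteq[N]$ with $|a\cap b|\le1$. Any public-coin
protocol that decides whether $a\cap b=\emptyset$ with error at most $1/3$
exchanges at least $c_0N$ bits on some input, where $c_0>0$ is an absolute
constant.
\end{prop}

\begin{prop}[\cite{KT,Bro}]\label{prop:entropy}
Consider the $L$-Lipschitz functions on $[0,1]^m$ that are bounded by $L$ in
absolute value. For $\eta\in(0,1]$, this class contains an $\eta$-net in the
supremum norm of size at most $\exp(C\eta^{-m})$. The subclass of convex functions
contains one of size at most $\exp(C\eta^{-m/2})$. Here $C$ depends only on $m$
and $L$.
\end{prop}

\begin{lem}\label{lem:pack}
For $m\ge2$ and $t>0$, there are at least $(2t)^{-(m-1)}$ unit vectors in $\R^m$
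with pairwise distances at least $t$ and last coordinate at least $\sqrt3/2$.
\end{lem}

\begin{proof}
Take a maximal $t$-separated subset of the ball of radius $1/2$ in $\R^{m-1}$. The
balls of radius $t$ around its points cover that ball, and comparing volumes gives
the count. Lifting the points to the upper hemisphere does not decrease distances.
\end{proof}

\section{Communication Complexity of Finding Critical Points}\label{sec:main}

\subsection{Basic assumptions and main results}

\begin{assumpt}\label{asp}
Each $f_i:\R^n\to\R$ is $1$-Lipschitz, and $f(x)\ge f(0)$ whenever $\norm x\ge1$.
\end{assumpt}

The second condition is a quantitative substitute for the coercivity assumed in
\cite{ZXL}. It implies $f(0)-\inf f\le1$.

Each agent also has a publicly known \emph{type}, which restricts its function:
\begin{itemize}[nosep]
\item \emph{smooth}: $f_i$ has a $1$-Lipschitz gradient;
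\item \emph{weakly convex}: $f_i+\frac12\norm\cdot^2$ is convex;
\item \emph{weakly concave}: $f_i-\frac12\norm\cdot^2$ is concave;
\item \emph{Lipschitz}: no further restriction.
\end{itemize}
A function of the first type also satisfies the second and third conditions. Every
assignment of types falls in exactly one of three regimes.
\begin{enumerate}[label=(\Roman*),nosep]
\item All agents are smooth or weakly convex, or all are smooth or weakly concave,
or all but at most one are smooth.
\item Regime (I) fails, and at most one agent has type Lipschitz.
\item At least two agents have type Lipschitz.
\end{enumerate}

Let $\CC(\delta,\eps)$ be the least cost of a protocol that outputs a
$(\delta,\eps)$-critical point with probability at least $2/3$, on every instance
of the given types that satisfies Assumption~\ref{asp}.

\begin{theo}\label{thm:main}
There are absolute constants $c,C>0$, and constants $C_{n,d}$ depending only on
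$n$ and $d$, such that the following holds for all $n\ge3$, $d\ge2$,
$0<\delta\le1/5$ and $0<\eps\le c/d$.
\begin{enumerate}[label=(\arabic*)]
\item In regime (I),
\[
\CC(\delta,\eps)\le Cd^2n\,\eps^{-3}\max\{\delta^{-1},\eps^{-1}\}\log(2/\eps).
\]
\item In regime (II),
\[
\Big(\frac c{d\eps}\Big)^{(n-2)/2}\le\CC(\delta,\eps)
\le C_{n,d}\,\eps^{-(n-1)/2}\log^{(n+1)/2}(1/\delta).
\]
\item In regime (III),
\[
\Big(\frac c{d\eps}\Big)^{n-1}\le\CC(\delta,\eps)
\le C_{n,d}\,\eps^{-(n-1)}\log^{n}(1/\delta).
\]
\end{enumerate}
The upper bounds are attained by deterministic protocols. The lower bounds hold
even on instances in which each $f_i$ is $C^1$ and definable and $f$ is coercive.
\end{theo}

On $C^1$ instances $D_f=\partial f$. Hence the theorem remains true if
$\partial f$ is replaced by $D_f$ in Definition~\ref{def:crit}. The lower bounds
are therefore not caused by a failure of the sum rule.

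\begin{coro}\label{cor:main}
Fix the network, the types and $\delta\in(0,1/5]$. In regime (III),
$\CC(\delta,\eps)=\Theta(\eps^{-(n-1)})$ as $\eps\to0$, for each $n\ge3$. For
fixed $\eps\le c/(2d)$, the complexity is $O(n)$ in regime (I) and at least
exponential in $n$ in the other two regimes.
\end{coro}

Both lower bounds use the same reduction. We make the location of \emph{all}
approximately critical points reveal whether two sets intersect.

\begin{defin}\label{def:hard}
An \emph{$(N,\sigma)$-hard family} consists of definable, $1$-Lipschitz $C^1$
functions $g_a,h_b:\R^n\to\R$, indexed by $a,b\subseteq[N]$, such that
$F:=g_a+h_b$ has the following properties whenever $|a\cap b|\le1$.
\begin{enumerate}[label=(H\arabic*),nosep]
\item $F$ is coercive, and $F(x)\ge F(0)$ for $\norm x\ge1$.
\item If $a\cap b=\emptyset$, then $\norm{\nabla F(x)}\ge\sigma$ for
$\norm x\ge1/10$.
\item If $|a\cap b|=1$, then $\norm{\nabla F(x)}\ge\sigma$ for $\norm x\le1/2$.
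\end{enumerate}
\end{defin}

\begin{lem}\label{lem:reduce}
Suppose that an $(N,\sigma)$-hard family exists, that the type of one agent allows
every $g_a$, and that the type of another agent allows every $h_b$. If
$d\eps<\sigma$ and $\delta\le1/5$, then $\CC(\delta,\eps)\ge c_0N-1$.
\end{lem}

\begin{proof}
Give $g_a$ and $h_b$ to these two agents and the zero function to the others. Then
$f=F/d$ and Assumption~\ref{asp} holds. By (H2) and (H3), every
$(\delta,\eps)$-critical point has norm below $3/10$ if $a\cap b=\emptyset$, and
above $3/10$ otherwise. The player holding $a$ simulates the first agent, and the
player holding $b$ simulates all the others. They announce every bit of the
protocol, and one more bit says whether the output has norm below $3/10$. Now
apply Proposition~\ref{prop:disj}.
\end{proof}

\begin{rmk}
If the types allow $\lfloor d/2\rfloor$ agents to hold $g_a$ and as many others to
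hold $h_b$, the same proof needs only $3\eps<\sigma$. In that case $d\eps$ can be
replaced by $3\eps$ in the lower bounds.
\end{rmk}

\subsection{Lower bound for one convex and one concave agent}\label{sec:dc}

The sum will resemble a cone with $N$ marked directions, of which the $j$-th
descends exactly when $j\in a\cap b$. As in \cite{KS}, a small shift of the
descending piece removes the critical point at the apex. The concave agent cannot
make this shift, because it does not know $a\cap b$. We therefore let the convex
agent confine all critical points to a hyperplane whose position encodes $a$. The
concave agent makes the appropriate shift on each possible hyperplane.

\begin{prop}\label{prop:dc}
Let $n\ge3$ and $0<\alpha\le1/16$. There is an $(N,\alpha/6)$-hard family with
$N\ge(16\alpha)^{-(n-2)/2}$ in which every $g_a$ is convex and every $h_b$ is
concave.
\end{prop}

\begin{proof}
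\emph{Construction.} Write $x=(s,z)\in\R\times\R^{n-1}$ and put $\tau:=1-2\alpha$.
Lemma~\ref{lem:pack}, with $m=n-1$ and $t=2\sqrt\alpha$, gives the required number
of unit vectors $u_1,\dots,u_N\in\R^{n-1}$ with $\ip{u_j}{u_k}\le\tau$ for
$j\ne k$.

Choose distinct numbers $s_a\in[0,1/20]$ for $a\subseteq[N]$. For each $j$, choose
a $C^2$ piecewise polynomial $\chi_j:\R\to[0,1]$, supported in $[-1,1]$, with
$\chi_j(s_a)=1$ if $j\in a$ and $\chi_j(s_a)=0$ otherwise. Fix
$\omega\in(0,1/100]$ such that $\omega|\chi_j'|\le1/2$ and
$\omega|\chi_j''|\le1/3$ for all $j$. Let $q(s):=\sqrt{1+s^2}$, and define
\begin{align*}
G_a(z)&:=\max\Big\{\tau\norm z,\ \max_{j\notin a}\ip{u_j}z\Big\},\\
H_b(s,z)&:=\max\Big\{\tau\norm z,\
 \max_{j\in b}\big(\ip{u_j}z+\omega\chi_j(s)\big)\Big\},\\
P_a(x)&:=q(s)+|s-s_a|+\alpha\norm z+G_a(z)+(\norm z-3/5)_+,\\
R_b(x)&:=q(s)+H_b(s,z).
\end{align*}
Since $q''\ge1/3$ on $[-1,1]$, each $q+\omega\chi_j$ is convex. Hence $P_a$ and
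$R_b$ are convex. They are also semialgebraic and $3$-Lipschitz. From
$G_a\ge\tau\norm z$ and $H_b\le\norm z+\omega$ we get
\begin{equation}\label{eq:coercive}
(P_a-R_b)(x)\ge\tfrac{15}{16}\norm x-0.66,\qquad (P_a-R_b)(0)\le0.05 .
\end{equation}

\emph{Subgradients.} Let $v=(v_s,v_z)\in\partial P_a(x)-\partial R_b(x)$. We claim
that
\begin{equation}\label{eq:margin}
\norm v\ge\alpha\quad\text{if}\quad
\begin{cases}
a\cap b=\emptyset\ \text{ and }\ x\ne(s_a,0),&\text{or}\\
|a\cap b|=1\ \text{ and }\ \norm x\le1/2 .
\end{cases}
\end{equation}
If $s\ne s_a$, then $|v_s|\ge1/2$, because $H_b$ is $\frac12$-Lipschitz in $s$. So
let $s=s_a$. Then
\[
v_z=\alpha\zeta+p+\zeta'-w,
\]
where $\zeta$, $p$, $\zeta'$ and $w$ are subgradients at $z$ of $\norm\cdot$,
$G_a$, $(\norm\cdot-3/5)_+$ and $H_b(s_a,\cdot)$, respectively. Call the pieces
$\tau\norm z$ and $\ip{u_j}z$, $j\in b\setminus a$, of $H_b(s_a,\cdot)$
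\emph{ordinary}. They are also pieces of $G_a$. If $a\cap b=\{j^*\}$, there is one
more piece, $\ip{u_{j^*}}z+\omega$.

Suppose that $z\ne0$ and an ordinary piece is active. Then
$\ip wz\le H_b(s_a,z)\le G_a(z)=\ip pz$. Also $\ip\zeta z=\norm z$ and
$\ip{\zeta'}z\ge0$. Hence $\ip{v_z}z\ge\alpha\norm z$. This settles the first case
of \eqref{eq:margin}.

In the second case, it remains to treat the points where only the extra piece is
active. These include $z=0$. There $w=u_{j^*}$ and $\zeta'=0$. The vector $p$ is a
convex combination of vectors of norm at most $\tau$ and vectors $u_j$ with
$j\ne j^*$. Therefore $\ip{v_z}{u_{j^*}}\le\alpha+\tau-1=-\alpha$. This proves
\eqref{eq:margin}.

\emph{Smoothing.} Let $P_a^\nu$ and $R_b^\nu$ be the Moreau envelopes with
parameter $\nu\le1/100$. They are convex, semialgebraic, $C^1$ and $3$-Lipschitz,
and they lie below $P_a$ and $R_b$ by at most $9\nu/2$. Their gradients at $x$ are
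subgradients of $P_a$ and $R_b$ at points within $3\nu$ of $x$. Put
$g_a:=P_a^\nu/3$ and $h_b:=-R_b^\nu/3$. Then \eqref{eq:coercive} gives (H1).

Let $v^\nu:=\nabla P_a^\nu-\nabla R_b^\nu$. If $|s|>1$, the $s$-component of
$v^\nu(x)$ has modulus at least $1/2-6\nu$. If $\norm z>1$, the $z$-component of
$\nabla P_a^\nu(x)$ has norm at least $\alpha+\tau+1$, while that of
$\nabla R_b^\nu(x)$ has norm at most $1$. In both cases
$\norm{v^\nu(x)}\ge\alpha$.

The remaining points in (H2) or (H3) form a compact set on which
\eqref{eq:margin} holds. On this set $\norm{v^\nu}\ge\alpha/2$ for all small
$\nu$. Otherwise a convergent subsequence and the closed graphs of $\partial P_a$
and $\partial R_b$ would contradict \eqref{eq:margin}. There are finitely many
pairs $(a,b)$, so one $\nu$ works for all of them.
\end{proof}

\subsection{Lower bound for two Lipschitz agents}\label{sec:lip}

The previous construction spends one coordinate on encoding $a$. To reach the
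sharp exponent, we encode $a$ by a distance to the origin instead. Each local
function will have the form $x=r\theta\mapsto rQ(t,\theta)$, where the profile
$Q(t,\cdot)$ on the sphere changes slowly with a ``time'' $t$ proportional to
$-\log r$.

Time is divided into $2^N$ slots, one for each possible $a$. The first agent acts
only in its own slot. The second agent performs a closed loop of deformations in
each slot. A loop is harmless while the first agent is idle. In the correct slot,
the two deformations together turn the cone into a function with a dominant linear
part, and the gradient never vanishes on the way.

\paragraph{Profiles.}
For $Q\in C^1(\Sp)$, let $\nabla_{\Sp}Q$ be the tangential gradient and put
\[
JQ(\theta):=Q(\theta)\theta+\nabla_{\Sp}Q(\theta),
\qquad\text{so that}\qquad
\norm{JQ}^2=Q^2+\norm{\nabla_{\Sp}Q}^2 .
\]
This is the gradient of $r\theta\mapsto rQ(\theta)$. Let $\varphi:\R\to[0,1]$ be
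the $C^1$ function that equals $1$ on $(-\infty,1/2]$, equals $0$ on $[1,\infty)$,
and is cubic in between. Then $-3\le\varphi'<0$ on $(1/2,1)$. For $p\in\Sp$ and
$0<r\le1$, put
\[
\beta_{p,r}(\theta):=\varphi(\norm{\theta-p}/r).
\]
This bump equals $1$ on $C(p,r/2)$, vanishes outside $C(p,r)$, and satisfies
$\norm{\nabla_{\Sp}\beta_{p,r}}\le3/r$. On $C(p,1)\setminus\{p\}$, the tangential
gradient of $\norm{\cdot-p}$ has norm at least $\sqrt3/2$. So there is an absolute
constant $\kappa\in(0,1/8]$ with
\begin{equation}\label{eq:kappa}
\norm{\nabla_{\Sp}\beta_{p,r}(\theta)}\ge\kappa
\quad\text{whenever}\quad \tfrac18\le\beta_{p,r}(\theta)\le\tfrac78 .
\end{equation}

Call $Q$ \emph{noncritical} if $\norm{JQ}\ge\kappa$ on $\Sp$. Say that $Q$ has
\emph{one well} if, for some $p\in\Sp$, $r\in(0,1]$ and $\gamma\in[2,6]$,
\[
Q=-1+\gamma(1-\beta_{p,r})\ \text{ on }C(p,r),\qquad Q\ge1\ \text{ elsewhere}.
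\]
A profile with one well is noncritical. Indeed, on the cap we have $Q\le-1/4$
where $\beta_{p,r}>7/8$ and $Q\ge3/4$ where $\beta_{p,r}<1/8$, and
\eqref{eq:kappa} covers the rest.

Fix $0<\rho\le1/80$ and let $N:=\lceil(80\rho)^{-(n-1)}\rceil$. By
Lemma~\ref{lem:pack}, there are $u_1,\dots,u_N\in\Sp$ with pairwise distances at
least $40\rho$ and $\ip{u_j}{e_n}\ge\sqrt3/2$. Define
\[
A_a:=4-4\sum_{j\in a}\beta_{u_j,\rho},\qquad
B_b:=1-2\sum_{j\in b}\beta_{u_j,2\rho},\qquad
A^{\rm lin}(\theta):=\frac8\rho\ip{e_n}\theta .
\]
On $C(u_j,\rho)$, the profile $B_b$ equals $-1$ if $j\in b$ and $1$ otherwise.
Call $B\in C^1(\Sp)$ \emph{$b$-admissible} if
\[
|B|\le1,\qquad \norm{\nabla_{\Sp}B}\le6/\rho,\qquad
B=B_b\ \text{ on }C(u_j,\rho)\ \text{ for all }j\in[N].
\]
These profiles form a convex set that contains $B_b$.

\begin{lem}\label{lem:idle}
Let $B$ be $b$-admissible.
\begin{enumerate}[label=(\arabic*),nosep]
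\item If $a\cap b=\emptyset$, then $A_a+B\ge1$. If $|a\cap b|=1$, then $A_a+B$ has
one well.
\item $A^{\rm lin}+sB$ is noncritical for every $s\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Outside the caps $C(u_j,\rho)$ with $j\in a$, we have $A_a+B\ge3$. On such a cap,
the sum is at least $1$ if $j\notin b$, and equals $-1+4(1-\beta_{u_j,\rho})$ if
$j\in b$. This proves (1). For (2), note that $JA^{\rm lin}=(8/\rho)e_n$ and
$\norm{JB}\le7/\rho$.
\end{proof}

The next lemma is the core of the proof. In it, the deformation of $A_a$ does not
depend on $b$.

\begin{lem}\label{lem:joint}
Let $n\ge3$. There are semialgebraic $C^1$ functions $\hat A_a$, $a\subseteq[N]$,
and $\Gamma_j$, $j\in[N]$, on $\R\times\Sp$ with the following properties.
\begin{enumerate}[label=(\arabic*),nosep]
\item $\hat A_a(t)=A_a$ for $t\le0$, $\hat A_a(t)=A^{\rm lin}$ for $t\ge1$, and
$\|J\hat A_a(t)\|\le13/\rho$ for all $t$.
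\item $\Gamma_j(t)=0$ for $t\notin(0,1)$, and $B_b+\Gamma_j(t)$ is $b$-admissible
for all $t$ whenever $j\in b$.
\item If $a\cap b=\{j\}$, then $\hat A_a(t)+B_b+\Gamma_j(t)$ is noncritical for
all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
For each $k\in[N]$, fix a point $u_k'\in\Sp$ at distance $7\rho$ from $u_k$, and a
path $u_k(s)$, $s\in[0,1]$, from $u_k$ to $u_k'$ inside $C(u_k,7\rho)$. Fix also a
path from $u_k'$ to $-e_n$ in the open set
\[
U:=\Sp\setminus\bigcup_{l\in[N]}C(u_l,5\rho).
\]
It exists because the caps $C(u_l,6\rho)$ are disjoint and, as $n\ge3$, have
connected boundaries, along which any path can be rerouted. By projecting
polygonal paths to $\Sp$ and reparametrizing, we can take all these paths
semialgebraic and $C^1$.

Let $j\in b$, and write $u=u_j$ and $u'=u_j'$. Define
\begin{gather*}
A':=4-4\sum_{k\in a}\beta_{u_k',\rho},\qquad
A'':=4\sum_{k\in[N]}\beta_{u_k,4\rho},\\
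B':=B_b+2\beta_{u,2\rho}-2\beta_{u,16\rho},\qquad
B'':=B_b-2\beta_{u',\rho},\qquad
B''':=B_b-2\beta_{-e_n,1}.
\end{gather*}
Starting from $(A,B)=(A_a,B_b)$, we move one profile at a time. Each stage is
parametrized by $s\in[0,1]$.
\begin{enumerate}[label=\emph{Stage \arabic*.},leftmargin=2.1cm,nosep]
\item $B$ moves linearly to $B'$.
\item $A=4-4\sum_{k\in a}\beta_{u_k(s),\rho}$ moves to $A'$.
\item $B$ moves linearly to $B''$.
\item $A$ moves linearly to $A''$.
\item $B=B_b-2\beta_{p,r}$ moves to $B'''$. First $r=\rho$ and $p$ follows the
chosen path from $u'$ to $-e_n$. Then $p=-e_n$ and $r$ increases to $1$.
\item $A$ moves linearly to $A^{\rm lin}$.
\item $B$ moves linearly back to $B_b$.
\end{enumerate}
Give each stage a time interval of length $1/7$, and reparametrize each motion to
have zero speed at its ends. The path of $A$ depends only on $a$, and we call it
$\hat A_a$. The path of $B-B_b$ depends only on $j$, and we call it $\Gamma_j$.

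Property (1) follows from $\norm{\nabla_{\Sp}\beta_{p,r}}\le3/r$, since the bumps
in each sum have disjoint supports. For (2), note that in Stage 5 the cap $C(p,r)$
meets no $C(u_k,4\rho)$. Each of $B'$, $B''$ and the profiles of Stage 5 is thus
$1$ minus twice a sum of bumps with disjoint supports and radii at least $\rho$.
Each agrees with $B_b$ on all caps $C(u_k,\rho)$. So they are $b$-admissible, and
convexity covers the linear stages.

For (3), let $a\cap b=\{j\}$ and $Q:=A+B$. Stages 1 and 7 are covered by
Lemma~\ref{lem:idle}.

\emph{Stage 2.} The cap $C(u_k(s),\rho)$ lies in $C(u_k,8\rho)$. There $B'=-1$ if
$k=j$, and $B'=1$ if $k\in a\setminus\{j\}$. Outside these moving caps, $A=4$.
Hence $Q$ has one well, with $\gamma=4$.

\emph{Stage 3.} On $C(u',\rho)$ we have $B'=-1$ and
$B''=-1+2(1-\beta_{u',\rho})$. On $C(u_k',\rho)$ with $k\in a\setminus\{j\}$ we
have $B'=B''=1$. Elsewhere $A'=4$. Hence $Q$ has one well, with $\gamma=4+2s$.

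\emph{Stage 4.} On $C(u',\rho)$ we have $A''=0$, so
$Q=-1+(6-4s)(1-\beta_{u',\rho})$. On each $C(u_k,2\rho)$ we have $A'=A''=4$, so
$Q\ge3$. Elsewhere $A\ge0$ and $B''=1$. Hence $Q$ has one well.

\emph{Stage 5.} The profile $A''+B_b$ is at least $1$ everywhere and equals $1$
outside the caps $C(u_k,4\rho)$. Hence $Q$ has one well, with $\gamma=2$.

\emph{Stage 6.} First let $\theta_n\ge0$. On the caps $C(u_k,2\rho)$, both $A''$
and $A^{\rm lin}$ are at least $4$. On the rest of this hemisphere they are
nonnegative and $B'''=1$. So $Q\ge1$. Now let $\theta_n<0$. Then
\[
Q=K\theta_n+1-2\beta,\qquad K:=8s/\rho,\quad \beta:=\beta_{-e_n,1}.
\]
Both $K\theta_n$ and $-2\beta$ are nondecreasing functions of $\theta_n$, so
\[
\norm{\nabla_{\Sp}Q}=K\sqrt{1-\theta_n^2}+2\norm{\nabla_{\Sp}\beta}.
\]
If $\beta>7/8$, then $Q\le-3/4$. If $1/8\le\beta\le7/8$, use \eqref{eq:kappa}. If
$\beta<1/8$, then $\norm{\theta+e_n}>1/2$, that is, $\theta_n>-7/8$. In that case
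either $K\le1/2$ and $Q\ge1/4$, or $K>1/2$ and
$\norm{\nabla_{\Sp}Q}\ge\sqrt{15}/16>\kappa$. Hence $Q$ is noncritical.
\end{proof}

\begin{prop}\label{prop:lip}
Let $n\ge3$, $0<\rho\le1/80$ and $N=\lceil(80\rho)^{-(n-1)}\rceil$. There is an
$(N,\kappa\rho/224)$-hard family whose members are $\frac18$-Lipschitz and vanish
at the origin.
\end{prop}

\begin{proof}
List the subsets of $[N]$ as $a_0,\dots,a_{M-1}$, where $M=2^N$. The interval
$[m,m+1]$ is the \emph{slot} of $a_m$. Let $j(m,b)$ be the element of $a_m\cap b$
if this set is a singleton, and $0$ otherwise. With $\Gamma_0:=0$, define
\begin{equation}\label{eq:schedule}
\mathcal A_{a_m}(t):=\hat A_{a_m}(t-m),\qquad
\mathcal B_b(t):=\varphi(t-M)B_b+\sum_{m=0}^{M-1}\Gamma_{j(m,b)}(t-m).
\end{equation}
The function $\mathcal B_b$ depends on $b$ alone.

If $a=a_m$ and $|a\cap b|=1$, then $\mathcal A_a(t)+\mathcal B_b(t)$ is
noncritical for every $t$. This follows from Lemma~\ref{lem:idle}(1) for $t\le m$,
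from Lemma~\ref{lem:joint}(3) for $m\le t\le m+1$, and from
Lemma~\ref{lem:idle}(2) for $t\ge m+1$.

The finitely many functions in \eqref{eq:schedule} have bounded time derivatives.
Choose $\lambda\in(0,1/8]$ such that $\lambda|\partial_t\mathcal A_a|\le\kappa/4$
and $\lambda|\partial_t\mathcal B_b|\le\kappa/4$ for all $a$ and $b$. Put
\[
t(r):=\lambda\log\frac1{10r},\qquad w(r):=2r(1-\varphi(r)),\qquad
\alpha:=\frac\rho{112}.
\]
Then $0\le w'\le8$, $w=0$ on $[0,1/2]$, and $w(r)=2r$ for $r\ge1$. For $r>0$ and
$\theta\in\Sp$, define
\begin{equation}\label{eq:gh}
g_a(r\theta):=\alpha r\mathcal A_a(t(r),\theta)+\alpha w(r),\qquad
h_b(r\theta):=\alpha r\mathcal B_b(t(r),\theta),
\end{equation}
and let both vanish at the origin. Where $t(r)\ge M+1$, we have
$g_a(x)=(8\alpha/\rho)\ip{e_n}x$ and $h_b=0$. So both functions are $C^1$ on
$\R^n$, and they are definable. For any time-dependent profile $Q$,
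\begin{equation}\label{eq:grad}
\nabla\big[rQ(t(r),\theta)\big]=JQ-\lambda(\partial_tQ)\theta .
\end{equation}
Their Lipschitz constants are therefore at most
$\alpha(13/\rho+1+8)\le14\alpha/\rho=1/8$.

For $r\ge1/10$ we have $t(r)\le0$, and so
$F(r\theta)=\alpha r(A_a+B_b)(\theta)+\alpha w(r)$. Since $A_a+B_b\ge-1$, this
gives $F\ge\alpha r$ for $r\ge1$, which proves (H1). If $a\cap b=\emptyset$, the
radial derivative is at least $\alpha$ for $r\ge1/10$, by Lemma~\ref{lem:idle}(1).
This proves (H2). If $|a\cap b|=1$ and $r\le1/2$, then \eqref{eq:grad} gives
$\norm{\nabla F}\ge\alpha(\kappa-\kappa/2)=\kappa\rho/224$. This proves (H3).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In regime (II) there are two distinct agents, one allowed to hold any
$1$-Lipschitz convex function and the other any $1$-Lipschitz concave function.
Apply Proposition~\ref{prop:dc} with $\alpha=7d\eps$. In regime (III), apply
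Proposition~\ref{prop:lip} with $\rho=225d\eps/\kappa$. Both choices are
permissible for small $c$, and both give $\sigma>d\eps$. Lemma~\ref{lem:reduce}
yields
\[
\CC(\delta,\eps)\ge c_0\big(c'/(d\eps)\big)^{k}-1,
\]
with an absolute constant $c'>0$, where $k=(n-2)/2$ or $k=n-1$, respectively.
Since $k\ge1/2$ and $d\eps\le c$, the right-hand side is at least
$(c/(d\eps))^k$ for a sufficiently small absolute constant $c$.
\end{proof}

\section{Protocols for Finding Critical Points}\label{sec:upper}

In this section every message is relayed to all agents along a spanning tree. This
multiplies its cost by $d-1$.

\subsection{Protocols based on approximate consensus}

Algorithm~\ref{alg} is quantized gradient descent on the average of the local
Moreau envelopes. This view of proximal averaging is standard, see \cite{PW}.
Criticality measured at two nearby points is also used in difference-of-convex
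programming \cite{SuS}.

\begin{algorithm}[ht]
\caption{Quantized proximal averaging for \eqref{DOP}.}\label{alg}
\begin{algorithmic}[1]
\Require $\mu,\eps\in(0,1]$ and an $\frac\eps4$-net $\mathcal N$ of the unit ball
with $|\mathcal N|\le(9/\eps)^n$.
\State Set $x\gets0$.
\Loop
\State Each agent $i$ computes
$y_i\in\arg\min_y\{f_i(y)+\frac1{2\mu}\norm{y-x}^2\}$ and $v_i:=(x-y_i)/\mu$.
\State Each agent announces a point $\hat v_i\in\mathcal N$ nearest to $v_i$. Let
$\hat v:=\frac1d\sum_i\hat v_i$.
\State If $\norm{\hat v}\le3\eps/4$, stop. Otherwise set $x\gets x-\mu\hat v$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{thm:split}
Under Assumption~\ref{asp}, Algorithm~\ref{alg} stops within $1+16/(\mu\eps^2)$
iterations. At that point
\begin{equation}\label{eq:split}
\norm{y_i-x}\le\mu,\qquad v_i\in\partial f_i(y_i),\qquad
\Big\Vert\frac1d\sum_iv_i\Big\Vert\le\eps .
\end{equation}
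In particular, for $\delta\le1$ the agents reach a $(\delta,\eps)$-split critical
tuple, with agent $i$ holding $y_i$, after
$O(d^2n\delta^{-1}\eps^{-2}\log(2/\eps))$ bits.
\end{theo}

\begin{proof}
Optimality of $y_i$ gives $v_i\in\partial f_i(y_i)$, so $\norm{v_i}\le1$. The
average $\bar v$ of the $v_i$ is within $\eps/4$ of $\hat v$. This proves
\eqref{eq:split} at termination. Let
\[
E(x):=\frac1d\sum_i\min_y\Big\{f_i(y)+\frac1{2\mu}\norm{y-x}^2\Big\}.
\]
Then $f-\mu/2\le E\le f$, so $E(0)-\inf E\le3/2$. If the algorithm does not stop,
using the same points $y_i$ at the next iterate shows that
\[
E(x-\mu\hat v)-E(x)\le-\mu\ip{\bar v}{\hat v}+\frac\mu2\norm{\hat v}^2
\le-\mu\norm{\hat v}\Big(\frac{\norm{\hat v}}2-\frac\eps4\Big)
\le-\frac{3\mu\eps^2}{32}.
\]
This bounds the number of iterations. Each costs at most
$d^2\lceil n\log_2(9/\eps)\rceil$ bits. For the last claim, take $\mu=\delta/2$.
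\end{proof}

In regime (I), a sufficiently accurate split critical tuple is close to an
approximately critical point.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $r:=\min\{\delta,\eps/8\}$. Run Algorithm~\ref{alg} with $\mu=\eps r/8$ and
tolerance $\eps/4$, and output $x$. The cost is as claimed.

Suppose that all $f_i$ are weakly convex. Then
$f_i(z)\ge f_i(y_i)+\ip{v_i}{z-y_i}-\frac12\norm{z-y_i}^2$. For $\norm{z-x}=r$,
averaging and \eqref{eq:split} give
\[
f(z)\ge f(x)-2\mu-\eps r/4-2r^2\ge f(x)-3\eps r/4 .
\]
By Lemma~\ref{lem:trap}, $x$ is $(\delta,\eps)$-critical. If all $f_i$ are weakly
concave, apply this argument to $-f_i$ and $-v_i$. If all agents except $i_0$ are
smooth, then $\partial f(y_{i_0})$ contains
$\frac1d\big(v_{i_0}+\sum_{i\ne i_0}\nabla f_i(y_{i_0})\big)$. This vector has
norm at most $\eps/4+2\mu\le\eps$.
\end{proof}

\subsection{Protocols based on trapping}

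We use the parallel trap of Bubeck and Mikulincer \cite{BM}, in the form given by
Hollender and Zampetakis \cite{HZ} for smooth functions. We replace its function
evaluations by compressed descriptions of the local functions on two cross
sections.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(2) and (3)]
Choose an agent as the \emph{root}, of type Lipschitz if there is one. Let
\[
T:=n\lceil\log_{3/2}(2\sqrt n/\delta)\rceil,\qquad \eta:=\frac\eps{T+1},\qquad
\eps_k:=(k+1)\eta .
\]
At step $k$, all agents know a box $K_k$, and the root knows a point $x_k\in K_k$
such that
\begin{equation}\label{eq:inv}
f(y)>f(x_k)-\eps_k\norm{y-x_k}\qquad\text{for all }y\in\bd K_k .
\end{equation}
By Assumption~\ref{asp}, we can start with $K_0=[-1,1]^n$ and $x_0=0$.

\emph{Communication.} Let $\ell$ be the length of a longest side of $K_k$. Let
$E_1,E_2$ be the cross sections that divide this side into thirds, and put
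$\xi:=\eta\ell/12$. The root announces a grid point $x'\in K_k$ within $\xi/2$ of
$x_k$. Every other agent announces approximations of $f_i-f_i(x')$ on $E_1$ and
$E_2$ with uniform error at most $\xi/2$.

To count the bits, map each section affinely onto $[0,1]^{n-1}$ and divide
function values by $\ell$. A smooth or weakly convex agent encodes the convex
function $f_i-f_i(x')+\frac12\norm{\cdot-x'}^2$, and a weakly concave agent does
the same with $-f_i$. After rescaling, all these functions have bounds and
Lipschitz constants depending only on $n$, and the required accuracy is $\eta/24$.
By Proposition~\ref{prop:entropy}, the step costs at most $C_{n,d}\eta^{-(n-1)}$
bits. In regime (II) it costs at most $C_{n,d}\eta^{-(n-1)/2}$ bits, since the
root does not describe its own function.

\emph{Update.} The root now knows a continuous function $\tilde f$ on $E_1\cup E_2$
with $|\tilde f-(f-f(x_k))|\le\xi$. It forms the compact set
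\[
Z:=\{z\in E_1\cup E_2:\ \tilde f(z)+\xi\le-\eps_k\norm{z-x_k}\}.
\]
It then discards an outer third of $K_k$, chosen as follows, and announces which
one.

If $Z=\emptyset$, let $x_{k+1}:=x_k$ and discard the third farther from $x_k$. A
point $y$ on the new face has $\norm{y-x_k}\ge\ell/6$, and so
\[
f(y)-f(x_k)>-\eps_k\norm{y-x_k}-2\xi\ge-\eps_{k+1}\norm{y-x_k}.
\]
Thus \eqref{eq:inv} persists.

If $Z\ne\emptyset$, let $x_{k+1}:=z$ minimize $\tilde f$ over $Z$. Discard the
third beyond the section that does not contain $z$. Since
$f(z)\le f(x_k)-\eps_k\norm{z-x_k}$, the triangle inequality and \eqref{eq:inv}
give $f(y)>f(z)-\eps_k\norm{y-z}$ on $\bd K_k$. Suppose that a point $y$ on the
new face had $f(y)\le f(z)-\eps_{k+1}\norm{y-z}$. As $\eta\norm{y-z}\ge4\xi$, we
would get
\[
\tilde f(y)\le\tilde f(z)-\eps_k\norm{y-z}-2\xi .
\]
Then $y\in Z$ and $\tilde f(y)<\tilde f(z)$, a contradiction. Again
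\eqref{eq:inv} persists.

\emph{Output.} The box $K_T$ has diameter at most $\delta$, and $\eps_T=\eps$. By
Lemma~\ref{lem:trap}, its center is $(\delta,\eps)$-critical. Summing the costs of
the $T$ steps gives the stated bounds.
\end{proof}

\section{Subgradient-based and Proximal Methods in Exact Arithmetic}
\label{sec:oracle}

Decentralized methods are usually analyzed with exact real messages. A single real
number can encode a whole input, so a lower bound in that setting must restrict
how the local functions are accessed. We allow the following operations.

\begin{defin}\label{def:query}
Let $f_i$ be $C^1$ and Lipschitz. A \emph{query} to agent $i$ is a pair $(x,\mu)$
with $\mu\ge0$. Its answer is $(y,f_i(y),\nabla f_i(y))$. Here $y=x$ if $\mu=0$,
and otherwise $y$ is the lexicographically smallest global minimizer of
$f_i+\frac1{2\mu}\norm{\cdot-x}^2$.
\end{defin}

The algorithm sees all answers exactly and may process them in any way. Hence
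communication is free in this model.

\begin{theo}\label{thm:oracle}
There is an absolute constant $c>0$ such that the following holds for $n\ge3$,
$d\ge2$, $0<\delta\le1/5$ and $0<\eps\le c/d$. Suppose that a randomized algorithm
makes at most $T$ queries and returns a $(\delta,\eps)$-critical point with
probability at least $2/3$, on every instance that satisfies Assumption~\ref{asp}
and has definable $C^1$ local functions and coercive $f$. Then
\[
T\ge\frac{(c/(d\eps))^{n-1}}{\log(1/(d\eps))}.
\]
\end{theo}

\begin{proof}
Take the family \eqref{eq:gh} with $\rho=225d\eps/\kappa$. We modify it so that
every answer can be conveyed exactly with $O(\log(N+1))$ bits. Define
\[
\Pi(r\theta):=\tfrac14r(\theta_1^2-\theta_2^2)\,\varphi(t(r)-M-2).
\]
This function is $C^1$ and vanishes near the origin. Since
$\norm{J(\theta_1^2-\theta_2^2)}\le2$, formula \eqref{eq:grad} gives
$\norm{\nabla\Pi}\le(2+3\lambda)/4\le3/4$. Give $g_a+\Pi$ to one agent, $h_b-\Pi$
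to another, and zero to the rest. The sum is unchanged, so this is again a hard
family.

Let $\psi$ be one of the two nonzero functions, let $(x,\mu)$ be a query, and put
$R:=\norm x+\mu$. Let $y$ be any minimizer in Definition~\ref{def:query}. Since
$\psi$ is $1$-Lipschitz, $\norm{y-x}\le\mu$ and $\norm y\le R$. If $R=0$ or
$t(R)\ge M+1$, the answer does not depend on $a$ or $b$. So assume $t(R)<M+1$.

\emph{Step 1: $\norm y\ge R/1152$.} If $\norm x\ge2\mu$, then
$\norm y\ge\norm x-\mu\ge R/3$. Otherwise $\mu>R/3$, and $y$ minimizes
\[
\Psi(z):=\psi(z)+\frac{\norm z^2-2\ip xz}{2\mu}\ \ge\ -3\norm z .
\]
Let $z_0:=\pm\frac\mu8e_2$ if $\psi=g_a+\Pi$, and $z_0:=\pm\frac\mu8e_1$
otherwise, with the sign chosen so that $\ip x{z_0}\ge0$. We have
$t(\norm{z_0})\le t(R)+\lambda\log24<M+2$, so the cutoff in $\Pi$ equals $1$ at
$z_0$. Therefore
\[
\Psi(z_0)\le\Big(\frac18-\frac14\Big)\frac\mu8+\frac\mu{128}=-\frac\mu{128}.
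\]
It follows that $\norm y\ge\mu/384\ge R/1152$.

\emph{Step 2: a short list.} Let $\Omega:=\{z:R/1152\le\norm z\le2R\}$. Since
$\lambda\log2304<1$, the times $t(\norm z)$, $z\in\Omega$, meet at most two slots.
We claim that, for each of the two agents, there is a list of at most $(N+1)^3$
functions of class $C^1$ on $\Omega$, depending only on $R$, such that
$\psi|_\Omega$ is the pointwise minimum of some of them.

Consider the first agent. If the slot of $a$ is one of the slots met, then $\psi$
is one of at most two known functions. If it comes earlier, the profile on
$\Omega$ is $A^{\rm lin}$. If it comes later, the profile is $A_a$, which is the
minimum of $A_\emptyset$ and the $A_{\{j\}}$ with $j\in a$. This gives at most
$N+4\le(N+1)^3$ functions.

For the second agent, at most two terms $\Gamma_{j(m,b)}$ of \eqref{eq:schedule}
are nonzero on $\Omega$, and each has $N+1$ possible indices. The profile $B_b$ is
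the minimum of $B_\emptyset$ and the $B_{\{j\}}$ with $j\in b$. Substituting these
for $B_b$ in \eqref{eq:schedule} gives at most $(N+1)^3$ functions. This proves
the claim.

\emph{Step 3: simulation.} Two players holding $a$ and $b$ both run the algorithm
with shared randomness. When $\psi$ is queried, its owner computes the answer $y$.
It names a function $\psi'$ of the list with $\psi'\ge\psi$ on $\Omega$ and
$\psi'(y)=\psi(y)$.

If $\mu>0$, then $y$ minimizes $\psi'+\frac1{2\mu}\norm{\cdot-x}^2$ over $\Omega$,
and every such minimizer is also a minimizer for $\psi$. So $y$ is the
lexicographically smallest of them, and $\nabla\psi(y)=(x-y)/\mu$. If $\mu=0$, then
$x$ is interior to $\Omega$, so $\nabla\psi(x)=\nabla\psi'(x)$. In both cases the
other player recovers the exact answer.

The output decides disjointness as in Lemma~\ref{lem:reduce}. Hence
$T\lceil3\log_2(N+1)\rceil\ge c_0N$. Finally,
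$\log(N+1)=O\big((n-1)\log(1/(d\eps))\big)$, and the factor $n-1\le2^{n-1}$ is
absorbed by decreasing $c$.
\end{proof}

\begin{rmk}
The instances above satisfy the definability and coercivity assumptions of
\cite{ZXL}, with one sample per agent. So Theorem~\ref{thm:oracle} applies to
DSGD, DSGD-M, DSGD-T and DSignSGD, for any mixing matrix, and for any step-sizes
and random initialization chosen without further knowledge of the instance. It
also applies to ADMM and Douglas--Rachford methods with exact local proximal
steps. For fixed $n$, $d$ and $\delta$, the bound is sharp up to the logarithm.
Indeed, the function $\tilde f$ in the trapping protocol can be obtained by
Lipschitz extension from $O(\eta^{-(n-1)})$ function values.
\end{rmk}

\section{Conclusion}\label{sec:concl}

For Lipschitz local functions in a fixed dimension $n\ge3$, getting within a fixed
distance $\delta\le1/5$ of an $\eps$-critical point takes $\Theta(\eps^{-(n-1)})$
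bits, whatever the agents compute locally. Among the four standard types of local
functions, a cost exponential in $n$ appears exactly when one agent may be
nonsmooth and convex while another may be nonsmooth and concave. A polynomial rate
for the methods of \cite{ZXL} must therefore use further constants of the instance
or a weaker notion of criticality.

Three questions remain. First, in regime (II) our bounds differ by a factor
$\eps^{-1/2}$. Second, we have not determined the dependence on $\delta$ or the
complexity for $n=2$. Third, the hard functions have exponentially many pieces in
$N$ and vary on very small scales. Our results do not exclude better bounds in
terms of the size of a neural network or the number of training samples.

\end{document}
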